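# A Short Proof of Density Level Set Estimation via Almost Linear Time DBSCAN

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni, and Zhong (AAAI'21) showed that a grid variant of DBSCAN estimates the $\lambda$-density level set to Hausdorff distance $\widetilde O(n^{-1/(2\beta+D)})$ in $\widetilde O(nD)$ time. Their proof rests on a uniform convergence theorem for all cubes, applied at two scales. We give a short, self-contained proof for the same algorithm under the same assumptions. It works at one scale, and its only probabilistic tools are Markov's inequality and the union bound. It also gives a smaller constant in the error bound and permits a core threshold of order $\log n$ in place of $(\log n)^{1.5}$.

## Introduction

Density-based clustering looks for the regions where the density behind a sample is at least a given level $\lambda$. DBSCAN (Ester et al. 1996) represents these regions by *core points*, the samples that have many other samples nearby. Jiang (2017) proved that DBSCAN attains the Hausdorff error $\widetilde O(n^{-1/(2\beta+D)})$, where $D$ is the dimension and $\beta$ describes how fast the density falls outside the level set. Jang and Jiang (2019) reached this rate in subquadratic time. Esfandiari, Mirrokni, and Zhong (2021), abbreviated EMZ below, reached it in almost linear time by counting samples in the cells of a grid. This is their main result: their Theorem 13 bounds the error and their Theorem 3 bounds the time.

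The EMZ proof starts from a bound of Chaudhuri and Dasgupta (2010), which comes from Vapnik–Chervonenkis theory and controls all cubes simultaneously. They apply it three times: samples far from the level set are not core, samples near it are core, and a much smaller cube around each point of the level set contains a sample. The most recent analysis that we know of, by Shin, Shomorony, and Macgregor (2025) for a dynamic variant, follows EMZ closely and imports the same bound.

In this paper we prove the EMZ theorem without uniform convergence. The proof has two main ingredients.

1. **The small cubes are unnecessary.** A cell that reaches the threshold already contains core points. It therefore suffices to find one such cell near each point of the level set. The only random quantities left are the binomial counts of one fixed partition.
2. **One computation controls all these counts.** Suppose the expected count of a cell is $u$ times the threshold $k$. The count falls on the wrong side of $k$ with probability at most $(ue^{1-u})^k$. This covers both tails. The factor $u$ lets us sum over the cells without counting them, so neither the dimension nor the geometry enters.

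Analyzing a histogram cell by cell is an established idea. Singh, Scott, and Nowak (2009) obtain Hausdorff rates for histograms from relative VC inequalities. Steinwart (2015) uses Hoeffding's and Bernstein's inequalities to place a thresholded histogram between an eroded and a dilated level set. Their Hausdorff and clustering guarantees assume that the level set is not too thin, whereas here it may be a single point. The exponential moment method is due to Chernoff (1952), and the shrinking of a convex body in Lemma 7 is a standard device. The algorithm, the choice of its cell size, and the running time argument belong to EMZ. Our contribution is the shorter route to their theorem.

## Algorithm

This section recalls the problem and the EMZ algorithm. Logarithms are natural, and $B(x,r)$ is a closed Euclidean ball in $\mathbb R^D$. We write $d(x,A)=\inf_{y\in A}\|x-y\|_2$ and
$$d_{\mathrm{Haus}}(A,A')=\max\Big\{\sup_{x\in A}d(x,A'),\ \sup_{x\in A'}d(x,A)\Big\}.$$

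### Density Level Sets

The data $X$ consist of $n\ge2$ independent samples from a density $f$ with support $\mathcal X\subset\mathbb R^D$. We put $f=0$ outside $\mathcal X$.

**Definition 1** (Level set)**.** *Let $L_f(a)=\{x\in\mathcal X: f(x)\ge a\}$. The target is $L=L_f(\lambda)$, for a fixed $\lambda>0$ with $L\neq\emptyset$.*

### Near Linear Time DBSCAN

A *cell* is a half-open cube of side $2\varepsilon$ on which the coordinatewise floor $\lfloor x/(2\varepsilon)\rfloor$ is constant. Its diameter is $w=2\varepsilon\sqrt D$.

**Algorithm 1** Core points (EMZ, Algorithm 2)

1. **Inputs:** $X,\varepsilon,k$.
2. Output the set $C$ of samples that lie in cells holding at least $k$ samples.

**Algorithm 2** Clusters (EMZ, Algorithm 3)

1. **Inputs:** $X,t,\varepsilon,k$. Compute $C$ by Algorithm 1.
2. Repeat $t$ times independently: draw $\eta$ uniformly from $[0,2\varepsilon]$, and divide $X$ into buckets according to $\lfloor (x+\eta\mathbf 1)/(2\varepsilon)\rfloor$, where $\mathbf 1=(1,\dots,1)$.
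3. Form a graph $G$ on $X$. Join the core points of each bucket by a star. Join each remaining sample to one core point that shares a bucket with it, if there is one.
4. Output the components of $G$.

**Theorem 2** (Running time)**.** *Algorithm 1 takes $O(nD\log n)$ operations and Algorithm 2 takes $O(tnD\log n)$. For $t=O(\log n)$, both are $\widetilde O(nD)$.*

*Proof.* For each grid, sort the $n$ integer labels lexicographically, at cost $O(D)$ per comparison. Scanning the sorted lists gives $C$ and the $O(tn)$ edges of $G$. A graph search finds the components in $O(tn)$ further steps. □

## Theoretical Analysis for Density Level Set Estimation

We now bound $d_{\mathrm{Haus}}(C,L)$. The following lemma is the only probabilistic step. It holds for every distribution and every countable measurable partition.

**Lemma 3.** *Let $k\ge4$ and $0<s\le\frac12$. For each cell $Q$, put $N_Q=|X\cap Q|$ and $u_Q=\mathbb E[N_Q]/k$. With probability at least $1-ne^{-ks^2/4}$, all cells satisfy*
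$$u_Q\le1-s\ \Rightarrow\ N_Q<k,\qquad\qquad u_Q\ge1+s\ \Rightarrow\ N_Q\ge k.\tag{1}$$

*Proof.* Cells with $u_Q=0$ are almost surely empty. Fix a cell with $u=u_Q>0$ and $|u-1|\ge s$. If it violates either implication, then $u^{k-N_Q}\ge1$. Since $N_Q$ is binomial with parameters $n$ and $ku/n$, Markov's inequality bounds the probability of a violation by
$$\mathbb E\big[u^{k-N_Q}\big]=u^k\Big(1+\frac{k(1-u)}n\Big)^n\le g(u)^k,\qquad\text{where } g(u)=ue^{1-u}.$$
The function $g$ increases up to $u=1$ and decreases afterwards. For $|x|\le\frac12$,
$$\log g(1+x)=\log(1+x)-x\le-\frac{x^2}2+\frac{x^3}3\le-\frac{x^2}3.$$
Hence $g(u)\le e^{-s^2/3}$. Use this for $k-1$ of the factors of $g(u)^k$, and use $g(u)\le eu$ for the last. As $\sum_Qu_Q=n/k$ and $k\ge4$, the probability that some cell violates (1) is at most
$$\sum_Q e\,u_Q\,e^{-(k-1)s^2/3}=\frac{en}{k}\,e^{-(k-1)s^2/3}\le ne^{-ks^2/4}.\qquad\square$$

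### Regularity Assumptions

The two assumptions are those of EMZ.

**Assumption 4.** *The support $\mathcal X$ is compact and convex, and $f$ is continuous on $\mathcal X$.*

**Assumption 5** ($\beta$-regularity)**.** *For some constants $\beta,C_1,C_2,\lambda_c>0$, every $y\in L_f(\lambda-\lambda_c)\setminus L$ satisfies*
$$C_1\,d(y,L)^\beta\le\lambda-f(y)\le C_2\,d(y,L)^\beta .$$

Enlarging $C_2$ if necessary, we take $C_2\ge C_1$. Since $\mathcal X$ is convex and has positive volume, it contains a ball $B(x_0,\rho)$ with $\rho>0$. Let $\Delta\ge\rho$ be the diameter of $\mathcal X$.

### Parameters

Let $\delta\in(0,1)$, and let $C_{\delta,n}$ be any number at least $2\sqrt{\log(n/\delta)}$. Choose an integer $k$ with
$$c_1\,C_{\delta,n}^2\ \le\ k\ \le\ c_2\,\big(C_{\delta,n}^2\big)^{\frac D{2\beta+D}}\,n^{\frac{2\beta}{2\beta+D}},\tag{2}$$
where $c_1,c_2>0$ depend only on $f,\lambda,D$ and are fixed below. As in EMZ, set
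$$\varepsilon=\frac12\left(\frac k{n\lambda(1-2s)}\right)^{1/D},\qquad\text{where } s=\frac{C_{\delta,n}}{\sqrt k}.$$
With this cell size,
$$u_Q=\frac{\text{average of }f\text{ over }Q}{\lambda(1-2s)}.\tag{3}$$
We will measure the error by the radii
$$r=(\lambda s/C_2)^{1/\beta}\ \le\ R=(3\lambda s/C_1)^{1/\beta}.$$

The lower limit in (2) says that $s\le c_1^{-1/2}$. Since $f$ is uniformly continuous on $\mathcal X$, we can take $c_1$ so large that
$$s\le\tfrac13,\qquad 3\lambda s\le\lambda_c,\qquad r\le\Delta,\qquad \mathcal X\cap B(x,r)\subseteq L_f(\lambda-\lambda_c)\ \text{ for all }x\in L.\tag{4}$$
The upper limit in (2) rearranges to $k/n\le c_2^{1+D/(2\beta)}s^{D/\beta}$. Also $w\le\sqrt D\,(3k/(n\lambda))^{1/D}$, and $r$ is a constant times $s^{1/\beta}$. So we can take $c_2$ so small that
$$w\le\rho r/\Delta\le r.\tag{5}$$

Finally, $k\ge9C_{\delta,n}^2\ge4$ and $ks^2\ge4\log(n/\delta)$. By Lemma 3, (1) holds with probability at least $1-\delta$.

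### Density Level Set Estimation

The rest of the proof is deterministic. First, core points are close to the level set.

**Lemma 6.** *If (1) holds, then $d(x,L)\le2R$ for every $x\in C$.*

*Proof.* The cell $Q$ of $x$ has $N_Q\ge k$, so $u_Q>1-s$. By (3) and (4), some $y\in Q$ has
$$f(y)>\lambda(1-2s)(1-s)\ge\lambda(1-3s)\ge\max\{0,\lambda-\lambda_c\}.$$
Thus $y\in L_f(\lambda-\lambda_c)$. Either $y\in L$, or Assumption 5 gives $C_1d(y,L)^\beta\le3\lambda s$. In both cases $d(y,L)\le R$, so $d(x,L)\le R+w\le2R$. □

Second, the level set is close to the core points.

**Lemma 7.** *If (1) holds, then $d(x,C)\le r$ for every $x\in L$.*

*Proof.* Shrink $\mathcal X$ towards $x$ by the factor $r/\Delta\le1$. By convexity, the image lies in $\mathcal X\cap B(x,r)$. The image contains the ball of radius $\rho r/\Delta\ge w$ centered at
$$z(x)=x+(r/\Delta)(x_0-x),$$
so it contains the whole cell $Q$ of $z(x)$. By (4) and Assumption 5, $f\ge\lambda-C_2r^\beta=\lambda(1-s)$ on $Q$. Then (3) gives $u_Q\ge(1-s)/(1-2s)\ge1+s$. Hence $Q$ holds at least $k$ samples. They are core points, and they lie in $B(x,r)$. □

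Since $r\le R$, the two lemmas prove the main theorem.

**Theorem 8.** *Under Assumptions 4 and 5, and with the parameters above, the output $C$ of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$d_{\mathrm{Haus}}\big(C,L_f(\lambda)\big)\le2\left(\frac\lambda{C_1}\cdot3\,\frac{C_{\delta,n}}{\sqrt k}\right)^{1/\beta}.$$

**Remark 9** (The EMZ statement)**.** Theorem 13 of EMZ is this bound with $10$ in place of $3$. They take $C_{\delta,n}=C_0\sqrt{D\log(n/\delta)}$ for an unspecified universal constant $C_0$, and any $C_0\ge2$ works here. They assume that $n$ is large and that
$$\kappa_1(\log n)^{1.5}\le k\le\kappa_2(\log n)^{\frac D{2\beta+D}}n^{\frac{2\beta}{2\beta+D}},$$
with $\kappa_1$ large and $\kappa_2$ small. For fixed $D$ and $\delta$, their choice satisfies $\log n\le C_{\delta,n}^2=O(\log n)$. Their whole range of $k$ therefore lies inside (2), and Theorem 8 implies their theorem.

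The largest $k$ in (2) gives the error $O\big((\log n/n)^{1/(2\beta+D)}\big)$, attained in $\widetilde O(nD)$ time by Theorem 2. This is the rate that EMZ compare with the lower bound of Tsybakov (1997).

**Remark 10** (The boundary of the support)**.** The shrinking in Lemma 7 is needed only when $L$ touches the boundary of $\mathcal X$, where a cell may stick out of the support. EMZ's lower bounds on the mass of a cube tacitly exclude this case. If $L$ lies in the interior of $\mathcal X$, one can enlarge $c_1$ and simply take $Q$ to be the cell of $x$.

**Connected components estimation.** Separately from their main theorem, EMZ announce a one-to-one correspondence between the components of $L$ and those of $G$. Such a statement needs a further hypothesis. If $K\subset[0,1]$ is the Cantor set, the density $\lambda(1-d(x,K))$ on $[0,1]$, with $\lambda$ the normalizing constant, satisfies both assumptions and has $L=K$. The Appendix shows that if $L$ has finitely many components, then each is recovered by its own component of $G$, again without uniform convergence. It does not exclude additional components of $G$, and nothing above depends on it.

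## Appendix: Connected Components Estimation

**Theorem 11.** *In the setting of Theorem 8, suppose that $L$ has finitely many connected components $L_1,\dots,L_m$, that $2^t\ge n^2/\delta$, and that $c_1$ is large enough. With probability at least $1-3\delta$, the graph $G$ has distinct components $G_1,\dots,G_m$ with $d_{\mathrm{Haus}}(C\cap G_j,L_j)\le2R$ for every $j$.*

*Proof.* Take $c_1\ge(4D)^D$, and so large that the disjoint compact sets $L_j$ are more than $5R$ apart.

Cut each cell on which $f\ge\lambda(1-s)$ into $(4D)^D$ subcubes of side $\varepsilon/(2D)$. The expected count of a subcube is at least $k/(4D)^D\ge4\log(n/\delta)\ge1$. So there are at most $n$ subcubes, and each is empty with probability at most $\delta/n$.

As EMZ observe, a random shift separates $x$ from $y$ in coordinate $i$ with probability at most $|x_i-y_i|/(2\varepsilon)$. Two samples with $\|x-y\|_1\le\varepsilon$ thus share no bucket with probability at most $2^{-t}\le\delta/n^2$. With probability at least $1-3\delta$, therefore, (1) holds, no subcube is empty, and every such pair shares a bucket.

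On this event, all samples in subcubes are core. If the closures of two subcubes meet, their samples are within $\ell_1$ distance $\varepsilon$ and so lie in one component of $G$. The set $z(L_j)$ is connected, and the proof of Lemma 7 shows that the subcubes cover it. Hence the samples in all subcubes meeting $z(L_j)$ lie in a single component $G_j$. For $x\in L_j$, the subcube of $z(x)$ lies in $B(x,r)$, so $d(x,C\cap G_j)\le r$.

Conversely, by Lemma 6, each core point is within $2R$ of exactly one $L_i$. Edges have length at most $w\le R$, so adjacent core points have the same index $i$. Non-core points have degree at most one and create no further connections. Thus all of $C\cap G_j$ is within $2R$ of $L_j$, and the $G_j$ are distinct. □
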